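\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\Vert #1\Vert_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\xt}{\tilde{\mathbf{x}}^{n}}
\newcommand{\Rem}{\operatorname{Rem}}

\begin{document}

\title{The Sharp Restricted Isometry Bound of Order $3s$\\ for Subspace Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace Pursuit (SP) is one of the basic greedy algorithms of compressed sensing. Song, Xia and Liu proved that it recovers $s$-sparse signals when the restricted isometry constant satisfies $\delta_{3s}<0.4859$, and asked whether greedy pursuits admit sharp bounds like those of $\ell_1$-minimization. We answer this question for SP with real matrices, iterated without an early stop. The sharp bound is a constant $\delta_*=0.66226\ldots$, defined by an explicit minimization over five real variables. If $\delta_{3s}<\delta_*$, then SP converges linearly to every $s$-sparse signal and is stable under noise and sparsity defects. For every $\delta>\delta_*$ and all sufficiently large $s$, there are a matrix with $\delta_{3s}\le\delta$ and an $s$-sparse signal for which SP stays forever on a support containing only one correct index. The same constant is sharp for $\delta_{ts}$ at every fixed $t\ge3$, whereas the bound for $\ell_1$-minimization tends to $1$ as $t$ grows.
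\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Don} seeks to reconstruct a signal $\mb x\in\mathbb R^N$ with at most $s$ nonzero entries from $\mb y=\Ph\mb x$, where $\Ph\in\mathbb R^{m\times N}$ and $m\ll N$. The two standard families of tractable methods are $\ell_1$-minimization (Basis Pursuit, BP) and the greedy pursuits. Their uniform guarantees are usually compared through the restricted isometry constants (RICs) $\delta_k$ of $\Ph$. For BP the best possible condition is known. Cai and Zhang \cite{CZ} proved that $\delta_{ts}<\sqrt{(t-1)/t}$ suffices when $t\ge 4/3$, and that no larger constant works for all $s$. A sharp bound, which decreases with $s$, is also known for $s$ steps of orthogonal matching pursuit \cite{Mo}.

Pursuits that both add and discard indices are harder to analyze, since their supports can move in either direction. The best-known examples are the Subspace Pursuit (SP) of Dai and Milenkovic \cite{DM} and the CoSaMP of Needell and Tropp \cite{NT}. For SP, the condition $\delta_{3s}<0.205$ of \cite{DM} was relaxed to $\delta_{3s}<0.325$ by Lee, Bresler and Junge \cite{LBJ}, and Jain, Tewari and Dhillon \cite{JTD} obtained $\delta_{3s}\le0.35$ for signals whose nonzero entries are $\pm1$. Song, Xia and Liu \cite{SXL} reached $\delta_{3s}<0.4859$, the largest published bound for SP that we know of. They closed by asking whether the sharp results for BP have counterparts for greedy pursuits. Zhao and Luo \cite{ZL} later improved the bounds for CoSaMP and iterative hard thresholding, and posed the question of optimality for those two algorithms.

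In this paper, we determine the sharp bound for SP in the form given in \cite{SXL}, with real matrices and with the iteration not stopped early. It is the constant $\delta_*=0.66226\ldots$ of Definition \ref{def:star}. Under $\delta_{3s}<\delta_*$, SP converges linearly, also for almost sparse signals and noisy measurements (Theorem \ref{thm:main}). Above $\delta_*$, and for all large $s$, SP can be trapped at a wrong support from its first iteration on (Theorem \ref{thm:sharp}). The trap persists when the RIC is bounded at any higher order. Hence $\delta_*$ is the sharp $s$-independent bound on $\delta_{ts}$ for every $t\ge3$.

Section \ref{sec:pre} describes the algorithm, the constant and the basic lemmas. Section \ref{sec:below} proves convergence below $\delta_*$, and Section \ref{sec:above} constructs the counterexamples. Section \ref{sec:con} concludes. The proofs of two lemmas are placed in the Appendix.

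\section{Preliminaries}\label{sec:pre}

For an index set $T$, the vector $\mb x_T$ agrees with $\mb x$ on $T$ and vanishes elsewhere. The transpose of $\Ph$ is $\Ph^*$, and $z_+=\max\{z,0\}$. Let $S$ consist of the indices of $s$ largest magnitude entries of $\mb x\in\mathbb R^N$. We use the model
\begin{equation}\label{eq:model}
\mb y=\Ph\mb x+\mb e=\Ph\mb x_S+\mb e',\qquad \mb e'=\Ph(\mb x-\mb x_S)+\mb e,
\end{equation}
where $\mb e$ is an arbitrary noise vector.

\medskip\noindent\textbf{Algorithm (Subspace Pursuit).} Given $\mb y,\Ph,s$, set $S^0=\emptyset$ and $\mb x^0=\mb 0$. For $n=1,2,\ldots$:
\begin{enumerate}
\item Let $\Delta S$ index $s$ largest magnitude entries of $\Ph^*(\mb y-\Ph\mb x^{n-1})$.
\item Put $\tilde S^n=S^{n-1}\cup\Delta S$.
\item Let $\xt$ minimize $\nrm{\mb y-\Ph\mb z}$ over the vectors $\mb z$ supported in $\tilde S^n$.
\item Let $S^n\subseteq\tilde S^n$ index $s$ largest magnitude entries of $\xt$.
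\item Let $\mb x^n$ minimize $\nrm{\mb y-\Ph\mb z}$ over the vectors $\mb z$ supported in $S^n$.
\end{enumerate}
Ties are broken arbitrarily. Steps 1 and 2 are called identification, and step 4 is called pruning.

\begin{definition}[\cite{CT}]
The RIC $\delta_k$ of $\Ph$ is the least $\delta\ge0$ such that $(1-\delta)\nrm{\mb z}^2\le\nrm{\Ph\mb z}^2\le(1+\delta)\nrm{\mb z}^2$ for all $k$-sparse $\mb z$.
\end{definition}

\begin{lemma}[{\cite{Fou}; see also \cite[Lemmas 1 and 2]{SXL}}]\label{lem:rip}
The RIC is nondecreasing in its order. If $|U|\le k$, $\mb z$ is supported in $U$ and $\mb e\in\mathbb R^m$, then
\[
\nrm{(\Ph^*\Ph\mb z)_U-\mb z}\le\delta_k\nrm{\mb z},\qquad \nrm{(\Ph^*\mb e)_U}\le\sqrt{1+\delta_k}\,\nrm{\mb e}.
\]
\end{lemma}

\begin{definition}\label{def:star}
A \emph{configuration} is a point $(p,\sigma,\omega,\xi,\gamma)$ with $0<p<1$ and $\sigma,\omega,\xi,\gamma>0$. Throughout the paper $q=1-p$. Put
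\begin{equation}\label{eq:vw}
w=\frac{p\,(\xi(\gamma-1)+\omega)}{q},\qquad v=\frac{p\,(\gamma^2-\gamma+\omega^2)}{\sigma}-qw,
\end{equation}
\[
\mu_1=\frac{\sigma^2+qw^2+p(\xi^2+\omega^2+\gamma^2)}{2p\xi\gamma},\qquad
\mu_2=\frac{1+v^2+q\sigma^2+p\omega^2+p(\gamma-1)^2}{2(q\sigma+p\omega)}.
\]
With the infimum taken over all configurations, define
\[
\mu_*=\inf\max\{\mu_1,\mu_2\},\qquad \delta_*=\sqrt{1-\mu_*^{-2}}.
\]
\end{definition}

A configuration describes a fixed point of SP with four blocks of coordinates: the current support, the correct indices that are identified, the correct indices that are missed, and the wrong indices that are identified. Equip $\mathbb R^4$ with the inner product whose weights are the relative block sizes $(1,q,p,p)$, and let
\begin{equation}\label{eq:blocks}
\mb h=(\sigma+v,\ \sigma+w,\ \xi,\ 0),\quad \mb f=(\sigma,w,\xi,\omega),\quad \mb g=(0,1,1,-1),\quad \mb r=(0,0,\gamma,0).
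\end{equation}
In Section \ref{sec:above}, $\mb h$ and $\mb f$ will be the errors of the two least squares problems, and $\mb g$ and $\mb r$ their residual correlations.

For scalars or vectors, define
\begin{equation}\label{eq:Q}
Q_\mu(\mb z,\mb z')=\Vert\mb z\Vert^2+\Vert\mb z'\Vert^2-2\mu\ip{\mb z}{\mb z'}=\Vert\mb z'-\mu\mb z\Vert^2-(\mu^2-1)\Vert\mb z\Vert^2 .
\end{equation}
For the vectors (\ref{eq:blocks}) with arbitrary $v,w$, put
\begin{align*}
E_1&=\ip{\mb f}{\mb g}-\ip{\mb h}{\mb r}=qw+p(\xi-\omega-\xi\gamma),\\
E_2&=\ip{\mb h-\mb f}{\mb f}+\ip{\mb g-\mb r}{\mb r}=\sigma v+q\sigma w-p(\gamma^2-\gamma+\omega^2).
\end{align*}
Thus (\ref{eq:vw}) says that $E_1=E_2=0$. Direct expansion gives, for every real $b$,
\begin{gather}
Q_\mu(\mb f,\mb r)=2(\mu_1-\mu)p\xi\gamma,\qquad Q_\mu(\mb h-\mb f,\mb g-\mb r)=2(\mu_2-\mu)(q\sigma+p\omega),\label{eq:diag}\\
Q_\mu(\mb h-\mb f+b\mb f,\ \mb g-\mb r+b\mb r)=Q_\mu(\mb h-\mb f,\mb g-\mb r)+b^2Q_\mu(\mb f,\mb r)+2b(E_2-\mu E_1).\label{eq:cross}
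\end{gather}

Our last tool is a quadratic form depending on a \emph{parameter vector} $(\mu,a,u,\kappa,\varepsilon,\beta)$. Write
\begin{gather*}
\ell=\mu-u,\quad u'=u-\kappa,\quad \theta=\kappa+\ell-\mu a,\quad \alpha=a^2-\varepsilon,\quad \nu=\beta+(a-1)^2,\\
\Omega=2a-1+2\mu u'-(\mu^2-1)\nu-u'^2/\nu .
\end{gather*}
The parameter vector is \emph{regular} if $\mu>1$, if $\ell,\alpha,\beta,\Omega>0$, and if either $\varepsilon>0$ or $\varepsilon=\kappa=0$. In the last case, fractions with denominator $\varepsilon$ are read as $0$. Define
\begin{gather}
c_I=1-u^2-\frac{(au-\kappa)^2}{\beta},\qquad c_D=1-\frac{\kappa^2}{\varepsilon},\qquad c_M=\frac{(\mu^2-1)\beta+(\mu(a-1)+u')^2}{\Omega},\nonumber\\
L(\mb h,\mb f,\mb g,\mb r)=Q_\mu(\mb h-a\mb f,\mb g-a\mb r)+\beta Q_\mu(\mb f,\mb r)+2\theta\big(\ip{\mb f}{\mb g}-\ip{\mb h}{\mb r}\big).\label{eq:L}
\end{gather}
The following identities are verified in Appendix \ref{app:sq}.

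\begin{lemma}[Completing squares]\label{lem:sq}
For a regular parameter vector and scalars $h,f,g,r$, let $K=L(h,f,g,r)+2\ell(h-f)(g-r)$.
\begin{enumerate}
\item If $g=r=0$, then $K=(h-af)^2+\beta f^2$.
\item If $r=0$, then $K=(h-af-ug)^2+\beta\big(f-\frac{au-\kappa}{\beta}g\big)^2+c_Ig^2$.
\item If $h=r=0$, then $K=(\alpha+\beta)f^2+\varepsilon\big(f+\frac{\kappa}{\varepsilon}g\big)^2+c_Dg^2$.
\item If $h=f$, then, with $B=\mu\nu-u'$,
\[
K=\nu\Big(f-\frac{u'g+Br}{\nu}\Big)^2+\Omega\Big(r-\frac{a\nu+u'B}{\nu\Omega}\,g\Big)^2-c_Mg^2 .
\]
\end{enumerate}
\end{lemma}

\section{Subspace Pursuit Below the Bound}\label{sec:below}

Several ingredients of the proof come from earlier work. The orthogonality of the least squares residual is exploited in the identification step in \cite{SXL}. The comparison of pruned entries with entries outside $S$ goes back to \cite{DM}, and the residual serves as a measure of progress in \cite{DM,JTD}. Combining quadratic constraints by multipliers is familiar from the worst-case analysis of first-order methods \cite{DT,LRP,BHG}. The new ingredients are the Lyapunov function (\ref{eq:V}) and multipliers that vary with the fraction $p$ of missed indices.

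For a regular parameter vector and $p\in[0,1]$, let
\[
\Xi=\ell^2\Big(\frac{q^2}{\beta}+\frac{p}{\alpha+\beta}\Big),\qquad \Theta=qc_I+p(c_D-c_M).
\]

\begin{definition}
A regular parameter vector with $\mu\ge\mu_*$ is a \emph{certificate for $p$ at level $c$} if
\begin{equation}\label{eq:cert}
\Xi\le\ell c\le\Theta,\qquad c_D\ge c_I\ge\frac\ell2,\qquad \frac{\ell q}{\beta}\le\frac12,\qquad \frac{\ell}{\alpha+\beta}\le\frac12 .
\end{equation}
\end{definition}

The next lemma is the source of sharpness. Its proof, in Appendix \ref{app:key}, builds certificates from the Lagrange multipliers of a minimizing configuration.

\begin{lemma}[Existence of certificates]\label{lem:key}
The infimum in Definition \ref{def:star} is attained at a configuration with $\omega<\sigma$, and $0.66226<\delta_*<0.66227$. Moreover, there is one number $c\in[0.457,0.461]$ such that every $p\in[0,1]$ has a certificate at level $c$ with
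\[
\mu\le1.335,\quad 1\le a\le1.1,\quad 0.8\le\ell\le0.9,\quad 0\le\kappa\le0.05,\quad 0.7\le\beta\le2.2 .
\]
\end{lemma}

Fix this $c$. Let $\lambda(\mb g)$ be the $s$-th largest magnitude among the entries of $\mb g\in\mathbb R^N$, and put
\[
\Psi(\mb g)=c\,s\,\lambda(\mb g)^2+\frac12\sum_i\big(g_i^2-\lambda(\mb g)^2\big)_+ .
\]
Along a run of SP, define
\begin{gather}
F_n=\mu_*\nrm{\mb y-\Ph\mb x^n}^2,\qquad \tilde F_n=\mu_*\nrm{\mb y-\Ph\xt}^2,\qquad \mb g^n=\mu_*\Ph^*(\mb y-\Ph\mb x^n),\nonumber\\
V_n=2F_n-\Psi(\mb g^n).\label{eq:V}
\end{gather}
Assume $\delta_{3s}<\delta_*$ for the rest of this section. Since $c<1/2$, $\Psi(\mb g^n)$ is at most half the energy of the $s$ largest entries of $\mb g^n$. By Lemma \ref{lem:rip}, that energy is at most $\mu_*(1+\delta_*)F_n\le2.22F_n$. Hence
\begin{equation}\label{eq:equiv}
0.8F_n\le V_n\le2F_n .
\end{equation}

Consider an iteration $n\ge2$, and split $U=S\cup\tilde S^n$ into the disjoint sets
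\[
P=S^{n-1},\quad I=(\Delta S\cap S)\setminus P,\quad M=S\setminus\tilde S^n,\quad D=\Delta S\setminus(S\cup P).
\]
Let
\[
\mb h=\mb x_S-\mb x^{n-1},\quad \mb f=\mb x_S-\xt,\quad \mb g=(\mb g^{n-1})_U,\quad \mb r=\mu_*\big(\Ph^*(\mb y-\Ph\xt)\big)_U .
\]
The normal equations and the supports of the iterates give
\begin{equation}\label{eq:zeros}
\mb g_P=\mb0,\qquad \mb r_{P\cup I\cup D}=\mb0,\qquad \mb h_D=\mb0,\qquad \mb h_M=\mb f_M .
\end{equation}
With $\lambda=\lambda(\mb g^{n-1})$, we have $|g_i|\ge\lambda$ on $I\cup D$, and $|g^{n-1}_i|\le\lambda$ at all other indices.

\begin{remark}\label{rem:pad}
If $\Delta S$ meets $P$, then $\lambda=0$. In that case we add $|\Delta S\cap P|$ formal indices to $D$, at which every vector has the value $0$. This preserves all the properties above and changes no norm or inner product. So we may assume that $|I|+|D|=s$. The set $R=(P\cup I\cup D)\setminus S^n$ then indexes $s$ smallest magnitudes of $\xt$ on $P\cup I\cup D$.
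\end{remark}

Put $p=|M|/s$ and take the certificate for $p$ from Lemma \ref{lem:key}. Since $|S\cap P|+|I|=qs$, we have $|D|\ge ps$. Choose $D'\subseteq D$ with $|D'|=ps$, and let $W=(P\setminus S)\cup(D\setminus D')$. Then $|W|=s$, and $\mb f=-\xt$ on $W\cup D'$. The two halves of the iteration are linked by
\[
Z=\beta\nrm{(\xt)_W}^2+(\alpha+\beta)\nrm{(\xt)_{D'}}^2 .
\]

\begin{lemma}[Identification]\label{lem:id}
$Z+\ell\,\Psi(\mb g^{n-1})\le2\ell(F_{n-1}-\tilde F_n)+L(\mb h,\mb f,\mb g,\mb r)$.
\end{lemma}
\begin{IEEEproof}
By the Pythagorean theorem,
\[
\ip{\mb h-\mb f}{\mb g-\mb r}=\mu_*\nrm{\Ph(\xt-\mb x^{n-1})}^2=F_{n-1}-\tilde F_n .
\]
So the right-hand side of the claim is the sum of $K(h_i,f_i,g_i,r_i)$ over all indices. By (\ref{eq:zeros}), the four cases of Lemma \ref{lem:sq} apply on $P$, $I$, $D$ and $M$ respectively. On $D\setminus D'$ we lower $\alpha+\beta$ to $\beta$ and $c_D$ to $c_I$. Discarding squares, we find that the sum is at least
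\[
Z+c_I\nrm{\mb g_{I\cup(D\setminus D')}}^2+c_D\nrm{\mb g_{D'}}^2-c_M\nrm{\mb g_M}^2 .
\]
The three index sets here have $qs$, $ps$ and $ps$ elements, and $c_M>0$. Thus the last expression is at least
\[
Z+s\Theta\lambda^2+c_I\sum_{i\in I\cup D}(g_i^2-\lambda^2)\overset{(\ref{eq:cert})}{\ge}Z+\ell\,\Psi(\mb g^{n-1}).
\]
\end{IEEEproof}

\begin{lemma}[Pruning]\label{lem:pr}
$2\ell(F_n-\tilde F_n)\le Z+\ell\,\Psi(\mb g^n)$.
\end{lemma}
\begin{IEEEproof}
The vector $\mb r$ vanishes on $\tilde S^n$, and $\mb g^n$ vanishes on $S^n$. Therefore
\[
F_n-\tilde F_n=\mu_*\nrm{\Ph(\xt-\mb x^n)}^2=\ip{\xt-\mb x^n}{\mb g^n-\mb r}=\sum_{i\in R}\tilde x^n_i\,g^n_i .
\]
Let $W'\subseteq W$ index $qs$ smallest magnitudes of $\xt$ on $W$, so that $\nrm{(\xt)_{W'}}^2\le q\nrm{(\xt)_W}^2$. The set $W'\cup D'$ has $s$ elements. By Remark \ref{rem:pad}, there is a bijection $i\mapsto i'$ from $R$ onto it with $|\tilde x^n_i|\le|\tilde x^n_{i'}|$.

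Put $\pi_i=\ell q/\beta$ if $i'\in W'$, and $\pi_i=\ell/(\alpha+\beta)$ if $i'\in D'$. By (\ref{eq:cert}), $0<\pi_i\le1/2$ and $\sum_{i\in R}\pi_i=s\Xi/\ell\le cs$. Using $(g_i^n)^2\le\lambda(\mb g^n)^2+((g_i^n)^2-\lambda(\mb g^n)^2)_+$, we obtain
\[
2\sum_{i\in R}\tilde x^n_ig^n_i\le\sum_{i\in R}\frac{(\tilde x^n_{i'})^2}{\pi_i}+\sum_{i\in R}\pi_i(g^n_i)^2\le\frac Z\ell+\Psi(\mb g^n).
\]
\end{IEEEproof}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C>0$ and $0<c_0<1$ with the following property. In the model (\ref{eq:model}), if $\delta_{3s}<\delta_*$, then the iterates of SP satisfy, for all $n\ge1$,
\begin{equation}\label{eq:main}
\nrm{\mb x_S-\mb x^n}\le C\rho^n\nrm{\mb x_S}+\tau\nrm{\mb e'},
\qquad \rho=1-c_0(\delta_*-\delta_{3s}),\quad \tau=\frac{C}{\delta_*-\delta_{3s}} .
\end{equation}
If $\mb x$ is $s$-sparse and $\mb e=\mb0$, then $\mb x^n=\mb x$ for all sufficiently large $n$.
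\end{theorem}
\begin{IEEEproof}
Let $\eta=\delta_*-\delta_{3s}$. Below, $c_k$ and $C_k$ are positive absolute constants. For $n\ge2$, Lemmas \ref{lem:id} and \ref{lem:pr} give
\begin{equation}\label{eq:step}
V_n\le V_{n-1}+L(\mb h,\mb f,\mb g,\mb r)/\ell .
\end{equation}
For $\mb z$ supported in $U$, write $\mb G\mb z=\mu_*(\Ph^*\Ph\mb z)_U$. We have $|U|\le3s$, $\ip{\mb z}{\mb G\mb z}\ge0$, $\mu\ge\mu_*$ and $\mu_*^2-1=\mu_*^2\delta_*^2$. Hence (\ref{eq:Q}) and Lemma \ref{lem:rip} yield
\begin{equation}\label{eq:neg}
Q_\mu(\mb z,\mb G\mb z)\le Q_{\mu_*}(\mb z,\mb G\mb z)\le-\mu_*^2(\delta_*^2-\delta_{3s}^2)\nrm{\mb z}^2\le-\eta\nrm{\mb z}^2,
\end{equation}
where the last step uses $\mu_*^2\delta_*>1$.

Now $\mb g=\mb G\mb h+\mb b$ and $\mb r=\mb G\mb f+\mb b$, where $\mb b=\mu_*(\Ph^*\mb e')_U$ satisfies $\nrm{\mb b}\le2\nrm{\mb e'}$. When $\mb b=\mb 0$, the last term of (\ref{eq:L}) vanishes because $\mb G$ is symmetric, and (\ref{eq:neg}) applies to the other two terms. The coefficients of the quadratic form $L$ are uniformly bounded, and $\beta\ge0.7$. So in general
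\begin{align*}
L(\mb h,\mb f,\mb g,\mb r)&\le-\eta\big(\nrm{\mb h-a\mb f}^2+\beta\nrm{\mb f}^2\big)+C_1\nrm{\mb e'}\big(\nrm{\mb h}+\nrm{\mb f}+\nrm{\mb e'}\big)\\
&\le-c_1\eta\nrm{\mb h}^2+C_2\eta^{-1}\nrm{\mb e'}^2 .
\end{align*}
Also $V_{n-1}\le2\mu_*\nrm{\Ph\mb h+\mb e'}^2\le C_3(\nrm{\mb h}^2+\nrm{\mb e'}^2)$. Thus (\ref{eq:step}) implies, for some $c_2<1$,
\[
V_n\le(1-c_2\eta)V_{n-1}+C_4\eta^{-1}\nrm{\mb e'}^2 .
\]
Iterating from $V_1\le2\mu_*\nrm{\mb y}^2$ gives
\[
V_n\le C_5(1-c_2\eta)^n\nrm{\mb x_S}^2+C_5\eta^{-2}\nrm{\mb e'}^2 .
\]
Finally, $\sqrt{1-\delta_*}\,\nrm{\mb x_S-\mb x^n}\le\nrm{\mb y-\Ph\mb x^n}+\nrm{\mb e'}$. Together with (\ref{eq:equiv}), this proves (\ref{eq:main}) with $c_0=c_2/2$. The last assertion follows because $\mb x^n$ is determined by $S^n$ and so takes only finitely many values.
\end{IEEEproof}

\begin{remark}
The bound $0.4859$ of \cite{SXL} comes from estimating the steps of an iteration separately. Here both least squares errors enter the single form $L$, which uses the fact that the same symmetric matrix acts on them. The theorem does not assert that the residual norm decreases at every iteration, so it does not cover the rule of \cite{DM} that quits at the first increase of the residual. The quantity that decreases in the noiseless case is $V_n$, which can also be computed from the data.
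\end{remark}

\section{Subspace Pursuit Above the Bound}\label{sec:above}

We now turn a minimizing configuration into a matrix on which SP fails. We use a classical extension theorem of Krein \cite{Kre}, whose short proof in finite dimensions is included for completeness.

\begin{lemma}[\cite{Kre}]\label{lem:krein}
Let $\mathcal V\subseteq\mathbb R^d$ be a subspace. Let $\mb J:\mathcal V\to\mathbb R^d$ be linear, of norm at most $1$, with $\ip{\mb J\mb z}{\mb z'}=\ip{\mb z}{\mb J\mb z'}$ for $\mb z,\mb z'\in\mathcal V$. Then $\mb J$ extends to a symmetric matrix of norm at most $1$.
\end{lemma}
\begin{IEEEproof}
Let $\mb A$ and $\mb B$ be the components of $\mb J$ in $\mathcal V$ and $\mathcal V^\perp$. Then $\mb A$ is symmetric and $\mb B^*\mb B\preceq\mb I-\mb A^2$. So $\mb B=\mb C\mb H$, with $\mb H=(\mb I-\mb A^2)^{1/2}$ and $\mb C$ of norm at most $1$. The required extension is
\[
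\begin{pmatrix}\mb I&\mb0\\ \mb0&\mb C\end{pmatrix}\begin{pmatrix}\mb A&\mb H\\ \mb H&-\mb A\end{pmatrix}\begin{pmatrix}\mb I&\mb0\\ \mb0&\mb C^*\end{pmatrix},
\]
whose middle factor is orthogonal.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
Let $\delta_*<\delta<1$. For all sufficiently large $s$ and every order $k$, there are a matrix $\Ph$ with $\delta_k\le\delta$ and a signal $\mb x$ with exactly $s$ nonzero entries such that SP, applied to $\mb y=\Ph\mb x$, gives
\[
S^n=S^1\ \text{ for all }n\ge1,\qquad |S^1\cap\operatorname{supp}(\mb x)|=1 .
\]
This holds for every way of breaking ties, and $m/N$ can be taken arbitrarily small.
\end{theorem}
\begin{IEEEproof}
Fix a minimizing configuration with $\omega<\sigma$. Choose $\delta_*<\delta'<\delta$ and let $\mu=(1-\delta'^2)^{-1/2}>\mu_*$. By (\ref{eq:diag}) and (\ref{eq:cross}), for the vectors (\ref{eq:blocks}) the form
\begin{equation}\label{eq:form}
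(b_1,b_2)\mapsto Q_\mu(b_1\mb h+b_2\mb f,\ b_1\mb g+b_2\mb r)
\end{equation}
is negative definite.

Let $d=\lfloor ps\rfloor$. Take disjoint blocks $P,I,M,D$ of sizes $s-1$, $s-1-d$, $d$ and $d+1$. For a small $\zeta>0$, redefine the four vectors to be constant on these blocks, with values
\[
\mb h=(\sigma+v,\ \sigma-\zeta+\tilde w,\ \xi,\ 0),\quad \mb f=(\sigma,\tilde w,\xi,\omega),\quad \mb g=(0,1,1-\zeta,-1),\quad \mb r=(0,0,\gamma,0).
\]
Here $\tilde w$ is determined by $\ip{\mb f}{\mb g}=\ip{\mb h}{\mb r}$ in the Euclidean inner product. As $\zeta\to0$ and $s\to\infty$, we have $\tilde w\to w$, and all inner products divided by $s$ tend to their weighted counterparts. Fix $\zeta$ so that (\ref{eq:form}) remains negative definite for all large $s$. In particular, $\mb h$ and $\mb f$ are linearly independent.

Define $\mb G\mb h=\mb g$ and $\mb G\mb f=\mb r$ on their span. By (\ref{eq:Q}), Lemma \ref{lem:krein} applies to $(\mb G-\mu\mb I)/\sqrt{\mu^2-1}$. So $\mb G$ extends to a symmetric matrix with $\Vert\mb G/\mu-\mb I\Vert_{2\to2}\le\delta'$. Add one more index, called $0$, and set
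\[
\mb A=\begin{pmatrix}1&\eta\mb 1_P^*\\ \eta\mb 1_P&\mb G/\mu\end{pmatrix},\qquad \Ph=\mb A^{1/2},
\]
where $\mb 1_P$ is the indicator vector of $P$. For small $\eta\ge0$ we have $\Vert\mb A-\mb I\Vert_{2\to2}\le\delta$, so all RICs of $\Ph$ are at most $\delta$. Let $\mb x$ equal $\mb h$ on $I\cup M$, vanish on $P\cup D$, and have a large value $X$ at the index $0$. It has $s$ nonzero entries.

Suppose first that $\eta=0$ and $S^{n-1}=\{0\}\cup P$. Extend the four vectors by zero at the index $0$. The vector $\mb x-\mb h$ is supported in $S^{n-1}$, where $\mb A\mb h=\mb g/\mu$ vanishes. So $\mb x^{n-1}=\mb x-\mb h$, the residual correlation is $\mb g/\mu$, and step 1 selects the $s$ indices $I\cup D$. In the same way $\xt=\mb x-\mb f$. Its magnitudes on $\{0\},P,I,D$ are $X,\sigma,\sigma-\zeta,\omega$, so step 4 returns $\{0\}\cup P$.

Both selections are decided by strict inequalities. The two least squares errors are continuous in $\eta$, and they do not depend on $X$ because both supports contain $0$. Hence there is $\eta>0$ such that $\{0\}\cup P$ is a fixed point for all large $X$. The entries of $\Ph^*\mb y=\mb A\mb x$ are $X$ at the index $0$, $\eta X+O(1)$ on $P$, and $O(1)$ elsewhere as $X\to\infty$. So for large $X$ the first iteration gives $S^1=\{0\}\cup P$.

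Finally, take the direct sum of $\Ph$ with a matrix that has $\delta_k\le\delta$ and far more columns than rows. Random matrices provide such examples \cite{BDDW}. Extend $\mb x$ by zero. The new columns always have zero correlation with the residual, so the run of SP is unchanged.
\end{IEEEproof}

\begin{remark}
Since $\delta_{3s}\le\delta_{ts}$ for $t\ge3$, Theorems \ref{thm:main} and \ref{thm:sharp} show that $\delta_*$ is the sharp $s$-independent bound at each such order. The corresponding bound for BP \cite{CZ} is $\sqrt{2/3}=0.816\ldots$ at $t=3$ and tends to $1$. Thus SP needs a strictly stronger hypothesis than BP at all these orders.
\end{remark}

\section{Conclusion}\label{sec:con}

For real matrices and SP iterated without an early stop, $\delta_*=0.66226\ldots$ is the largest constant such that $\delta_{3s}<\delta_*$ guarantees recovery for all $s$. The threshold is set by wrong fixed points with four blocks of coordinates, and longer cycles of supports do not lower it. We have not treated the endpoint $\delta_{3s}=\delta_*$, the best bound for a fixed small $s$, or CoSaMP. For CoSaMP the relation $\mb g_P=\mb0$ in (\ref{eq:zeros}) fails, so the argument would need a different Lyapunov function.

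\appendices

\section{Proof of Lemma \ref{lem:sq}}\label{app:sq}

Expanding the definition gives
\begin{equation}\label{eq:K}
K=(h-af)^2+\beta f^2+(g-ar)^2+\beta r^2-2uhg+2\kappa fg+2(2\mu a-2\ell-\kappa)hr-2\big(\mu(a^2+\beta)-\ell\big)fr .
\end{equation}
The first three identities follow at once. If $h=f$, then $a^2+\beta=\nu+2a-1$ turns (\ref{eq:K}) into
\[
K=\nu f^2-2f(u'g+Br)+g^2-2agr+(a^2+\beta)r^2 .
\]
Complete the square in $f$ and then in $r$. The fourth identity follows from
\[
a^2+\beta-\frac{B^2}{\nu}=\Omega,\qquad
\Big(a+\frac{u'B}{\nu}\Big)^2-\Big(1-\frac{u'^2}{\nu}\Big)\Omega=(\mu^2-1)\beta+(\mu(a-1)+u')^2 .
\]

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Step 1 treats $p\ge0.55$. Step 2 studies a curve of parameter vectors for $p\le0.55$ and is used twice. In Step 3 it is applied to explicit parameters, to locate the minimizers. In Steps 4 and 5 it is applied to the exact Lagrange multipliers, so that nothing is lost to rounding. Decimals specifying parameters are exact, and every numerical check involves only rational arithmetic.

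\subsection*{Step 1: Large values of $p$}

Take $\mu=1.335$, $\kappa=\varepsilon=0$ (so $c_D=1$), and the parameters below. The last five columns are rounded.
\[
\begin{array}{c|cccc|ccc|cc}
p&a&u&\beta&\ell&\Omega&c_I&c_M&\max\Xi/\ell&\min\Theta/\ell\\ \hline
{[0.55,0.6]}&1&0.485&0.85&0.85&1.3533&0.4880&0.6651&0.4552&0.4661\\
{[0.6,1]}&1.06&0.48&0.76&0.855&1.5026&0.4290&0.6044&0.4539&0.4626
\end{array}
\]
The extrema are taken at endpoints, since $\Xi$ is convex and $\Theta$ is affine in $p$. In both rows $c_I>\ell/2$, $\ell q/\beta\le0.45$ and $\ell/(\alpha+\beta)<0.46$. So for $p\ge0.55$ we have $\Theta>\Xi$, and (\ref{eq:cert}) holds for every $c\in[0.457,0.461]$.

\subsection*{Step 2: A curve of parameter vectors}

Suppose that
\begin{equation}\label{eq:box}
\begin{gathered}
\mu\in[1.3346,1.3347],\quad a\in[1.065,1.07],\quad u\in[0.46,0.466],\quad \kappa\in[0.024,0.049],\\
\varepsilon\in[0.058,0.121],\quad \beta_0\in[1.079,1.101],\quad p_0\in[0.383,0.389],\quad j\in[1.61,1.68].
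\end{gathered}
\end{equation}
For $0\le p\le0.55$ put $t=p-p_0\in[-0.389,0.167]$, $q_0=1-p_0$, and
\begin{equation}\label{eq:curve}
\beta=\beta(p)=\beta_0-\frac{jt}{1+t}.
\end{equation}
For a function $\phi$ of $p$, let $\Rem[\phi]=\phi(p)-\phi(p_0)-\phi'(p_0)t$. We claim that along (\ref{eq:curve}) the parameter vector is regular and
\begin{equation}\label{eq:claim}
c_D\ge c_I\ge\frac\ell2,\qquad \frac{\ell}{\alpha+\beta}\le\frac12,\qquad \Rem[\Xi]\le0,\qquad \Rem[\Theta]\ge\frac{t^2}{4}.
\end{equation}

From (\ref{eq:box}) we get
\[
0.83<\beta<\nu<2.18,\quad \alpha>1.013,\quad 0.868<\ell<0.875,\quad 0.44<au-\kappa<0.475 .
\]
Hence $c_D>0.95$ and $0.51<c_I<0.79$, which gives the first two assertions of (\ref{eq:claim}). Also $(1+t)\beta<1.33$, and $(1+t)\beta\le1.101$ when $t\ge0$.

Next write $\nu\Omega=(\mu^2-1)(\nu_+-\nu)(\nu-\nu_-)$. The roots satisfy
\[
\nu_++\nu_-=\frac{2a-1+2\mu u'}{\mu^2-1}\in(2.84,2.98),\qquad \nu_+\nu_-=\frac{u'^2}{\mu^2-1}\in(0,0.26).
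\]
So $0<\nu_-<0.1$ and $2.74<\nu_+<2.98$. In particular $\Omega>0$, which proves regularity.

Let $b$ be $\beta$ plus a constant. Let $b_0$ be its value at $p_0$, and put $\iota=j/b_0$ and $T=t^2/((1+t)b)$. From $(1+t)b=b_0(1+(1-\iota)t)$ one finds
\[
\Rem[1/b]=\iota(\iota-1)T,\qquad \Rem[t/b]=\iota T,\qquad \Rem[t^2/b]=(1+t)T .
\]
Consequently
\begin{equation}\label{eq:rem}
\Rem\Big[\frac pb\Big]=\iota(q_0+p_0\iota)T,\quad
\Rem\Big[\frac qb\Big]=-\iota(1+q_0-q_0\iota)T,\quad
\Rem\Big[\frac{q^2}{b}\Big]=\big((1-q_0\iota)^2-q_0^2\iota+t\big)T .
\end{equation}

\emph{The remainder of $\Xi$.} For $b=\beta$ we have $\iota\in[1.46,1.56]$, so $q_0^2\iota-(1-q_0\iota)^2>0.533$. For $b=\alpha+\beta$ we have $0<\iota<0.8031$, so $\iota(q_0+p_0\iota)<0.743$. Thus
\[
\Rem[\Xi]\le\frac{\ell^2t^2}{1+t}\Big(\frac{t-0.533}{\beta}+\frac{0.743}{\alpha+\beta}\Big).
\]
The bounds on $(1+t)\beta$, used separately for $t\le0$ and $t\ge0$, give $(0.21+t)\beta<0.36<(0.533-t)\alpha$. Hence the bracket is negative.

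\emph{The remainder of $\Theta$.} By (\ref{eq:rem}) with $b=\beta$,
\[
\Rem[qc_I]=(au-\kappa)^2\,\iota(1+q_0-q_0\iota)T\ge\frac{0.44^2\cdot0.95}{1.33}\,t^2\ge0.13\,t^2 .
\]
Let $\chi=(\mu(a-1)+u')^2/(\mu^2-1)-(a-1)^2$, which lies in $(0,0.4)$. Then
\[
c_M=\frac{\nu(\nu+\chi)}{(\nu_+-\nu)(\nu-\nu_-)}=-1+\frac{R_+}{\nu_+-\nu}+\frac{R_-}{\nu-\nu_-},\qquad R_\pm=\frac{\nu_\pm(\nu_\pm+\chi)}{\nu_+-\nu_-}.
\]
Here $R_+>\nu_+$ and $0<R_-<0.019$. Let $\nu_0$ be the value of $\nu$ at $p_0$, and put
\[
\iota_+=\frac{j}{\nu_+-\nu_0}\in[0.84,1.03],\qquad \iota_-=\frac{j}{\nu_0-\nu_-}\in(0,1.71].
\]
By (\ref{eq:rem}) with $b=\nu-\nu_\pm$,
\begin{align*}
\Rem[-pc_M]&=\frac{t^2}{1+t}\Big(\frac{R_+}{\nu_+-\nu}\,\iota_+(q_0-p_0\iota_+)-\frac{R_-}{\nu-\nu_-}\,\iota_-(q_0+p_0\iota_-)\Big)\\
&\ge\frac{t^2}{1+t}\Big(1.38\cdot0.21-\frac{0.019}{0.73}\cdot2.19\Big)\ge0.19\,t^2 .
\end{align*}
Since $pc_D$ is linear in $p$, this proves (\ref{eq:claim}).

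\subsection*{Step 3: Locating the minimizers}

Let $\mu_0=1.3346395$. The configuration
\[
(p,\sigma,\omega,\xi,\gamma)=(0.3857,\ 0.491311,\ 0.4075,\ 1.4995,\ 1.1744)
\]
has $\mu_1\approx1.33463890$ and $\mu_2\approx1.33463942$. Hence $\mu_*<\mu_0$.

For a regular parameter vector, apply Lemma \ref{lem:sq} to the four blocks of (\ref{eq:blocks}). Since $\ip{\mb h-\mb f}{\mb g-\mb r}=q\sigma+p\omega$, we obtain, for arbitrary $v$ and $w$,
\begin{align}
L={}&(\sigma+v-a\sigma)^2+\beta\Big(\sigma-\frac{\ell q}{\beta}\Big)^2+q(\sigma+w-aw-u)^2+q\beta\Big(w-\frac{au-\kappa}{\beta}\Big)^2\nonumber\\
&+p(\alpha+\beta)\Big(\omega-\frac{\ell}{\alpha+\beta}\Big)^2+p\varepsilon\Big(\omega-\frac\kappa\varepsilon\Big)^2+p\Sigma+\Theta-\Xi .\label{eq:sos}
\end{align}
Here $\Sigma$ is the sum of the first two terms in case 4 of Lemma \ref{lem:sq}, at $(f,g,r)=(\xi,1,\gamma)$. On the other hand, for a configuration, (\ref{eq:diag}) and (\ref{eq:cross}) give
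\begin{equation}\label{eq:Lconf}
L=2(\mu_2-\mu)(q\sigma+p\omega)+2\nu(\mu_1-\mu)p\xi\gamma .
\end{equation}

Consider any configuration with $\max\{\mu_1,\mu_2\}\le\mu_0$. Then $L\le0$ whenever $\mu\ge\mu_0$. So Step 1 and (\ref{eq:sos}) exclude $p\ge0.55$. For $p<0.55$, use the curve (\ref{eq:curve}) with
\[
(\mu,a,u,\kappa,\varepsilon,\beta_0,p_0,j)=(\mu_0,\ 1.0674,\ 0.463,\ 0.0366,\ 0.09,\ 1.09,\ 0.3857,\ 1.64).
\]
At $(p_0,\beta_0)$ the rounded values are
\begin{gather*}
c_I=0.59351776,\quad c_D=0.985116,\quad c_M=0.89331309,\quad \Theta=0.40000634,\quad \Xi=0.40000741,\\
\partial_p(\Theta-\Xi)=-0.000487,\qquad \partial_\beta(\Theta-\Xi)=-0.000393 .
\end{gather*}
Since $\beta'(p_0)=-j$, (\ref{eq:claim}) shows that along the curve
\[
\Theta-\Xi\ge-1.1\cdot10^{-6}-2\cdot10^{-4}|t|+t^2/4>-0.0011^2 .
\]
As $L\le0$, it follows that $|t|<0.0026$, and that each nonnegative term before $\Theta-\Xi$ in (\ref{eq:sos}) is less than $0.0011^2$. For such $t$ we have $|\beta-1.09|<0.0043$ and $\ell q/\beta\in[0.4910,0.4914]$. Therefore
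\begin{equation}\label{eq:loc}
\begin{gathered}
p\in[0.3831,0.3883],\quad \sigma\in[0.4899,0.4925],\quad w\in[0.4168,0.4229],\quad \omega\in[0.4053,0.4095],\\
|\sigma+v-1.0674\,\sigma|<0.0011,\qquad |\sigma+w-1.0674\,w-0.463|<0.00141 .
\end{gathered}
\end{equation}
In particular $\omega<\sigma$ and $q\sigma+p\omega\in[0.457,0.461]$.

The bound on $\Sigma$ bounds $\xi$ and $\gamma$ from above, and $\mu_1\le\mu_0$ gives $\xi\gamma\ge\sigma^2/(2\mu_0)$. So the configurations under consideration form a compact set, and the infimum is attained. At a minimizer, $L>-0.0011^2$ and (\ref{eq:Lconf}) give $\mu_0-\mu_*<1.4\cdot10^{-6}$. Thus $1.334638<\mu_*<1.3346395$, which implies $0.66226<\delta_*<0.66227$.

\subsection*{Step 4: The exact multipliers}

Fix a minimizer. Regard $v$, $w$ and $\mu$ as additional variables. By (\ref{eq:diag}), the minimizer solves the problem of minimizing $\mu$ subject to
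\[
E_1=E_2=0,\qquad Q_\mu(\mb f,\mb r)\le0,\qquad Q_\mu(\mb h-\mb f,\mb g-\mb r)\le0 .
\]
The Jacobian of $(E_1,E_2)$ with respect to $(w,v)$ has determinant $q\sigma\ne0$. Increasing $\mu$ leaves $E_1,E_2$ unchanged and decreases both other constraint functions at a positive rate. So the Karush--Kuhn--Tucker conditions hold. That is, there are $\eta_1,\eta_2\ge0$, not both zero, and real $\eta_3,\eta_4$ such that
\begin{equation}\label{eq:kkt}
\eta_1Q_{\mu_*}(\mb f,\mb r)+\eta_2Q_{\mu_*}(\mb h-\mb f,\mb g-\mb r)+2\eta_3E_2+2\eta_4E_1
\end{equation}
is stationary in $(p,\sigma,\omega,\xi,\gamma,v,w)$ at the minimizer, and each of its four terms vanishes there.

If $\eta_2=0$, stationarity in $v$ gives $\eta_3=0$, and then stationarity in $\sigma$ gives $\eta_1=0$, which is impossible. So we may scale to $\eta_2=1$. By (\ref{eq:cross}), the function (\ref{eq:kkt}) is then $L$ with
\[
\mu=\mu_*,\qquad a=1-\eta_3,\qquad \beta=\beta_0:=\eta_1-\eta_3^2,\qquad \theta=\eta_4+\mu_*\eta_3 .
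\]
Let $u$ be the value of $\sigma+w-aw$ at the minimizer, and put $\ell=\mu_*-u$ and $\kappa=\theta+\mu_*a-\ell$. By (\ref{eq:K}),
\begin{align*}
L={}&(\sigma+v-a\sigma)^2+\beta_0\sigma^2-2\ell q\sigma+q\big[(\sigma+w-aw-u)^2+\beta_0w^2-2(au-\kappa)w+1-u^2\big]\\
&+p\big[(a^2+\beta_0)\omega^2-2(\kappa+\ell)\omega+1\big]+pK(\xi,\xi,1,\gamma).
\end{align*}
From now on $(p_0,\sigma,\omega,\xi,\gamma)$ denotes the minimizer. Stationarity in $v,\sigma,w,\omega$ gives
\begin{equation}\label{eq:stat}
a\sigma=\sigma+v,\qquad \beta_0\sigma=\ell q_0,\qquad \kappa=au-\beta_0w,\qquad (a^2+\beta_0)\omega=\kappa+\ell .
\end{equation}
Define
\[
\varepsilon=\frac\kappa\omega,\qquad j=\frac{\ell(2\sigma-\omega)}{\sigma^2+p_0\omega^2},\qquad c=q_0\sigma+p_0\omega\in[0.457,0.461].
\]
From (\ref{eq:loc}) and (\ref{eq:stat}) we obtain, in this order,
\begin{gather*}
|a-1.0674|<0.0023,\quad |u-0.463|<0.0024,\quad \ell\in[0.8692,0.8741],\quad \beta_0\in[1.079,1.101],\\
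\kappa\in[0.024,0.049],\quad \varepsilon\in[0.058,0.121],\quad j\in[1.61,1.68].
\end{gather*}
So (\ref{eq:box}) holds. The parameter vector is therefore regular, and (\ref{eq:sos}) applies to it.

\subsection*{Step 5: Certificates for $p\le0.55$}

By (\ref{eq:stat}) and the definition of $\varepsilon$, we have $(\alpha+\beta_0)\omega=\ell$. Hence the first six squares in (\ref{eq:sos}) vanish at the minimizer. So does $\Sigma$, because it is a convex quadratic in $(\xi,\gamma)$ with minimum $0$, and it is stationary there. A vanishing square has vanishing first derivatives.

At the minimizer $L=0$ and $\partial_pL=0$. Moreover $\partial_\beta L=Q_{\mu_*}(\mb f,\mb r)=0$, because $\eta_1=\beta_0+\eta_3^2>0$. Thus (\ref{eq:sos}) yields
\[
\Theta=\Xi,\qquad \partial_p\Theta=\partial_p\Xi,\qquad \partial_\beta\Theta=\partial_\beta\Xi\qquad\text{at }(p_0,\beta_0).
\]
At the same point
\[
\Xi=\ell c,\qquad \partial_p\Xi=-\ell(2\sigma-\omega),\qquad \partial_\beta\Xi=-(\sigma^2+p_0\omega^2).
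\]
By the choice of $j$, both $\Xi$ and $\Theta$ have value $\ell c$ and derivative $0$ at $p_0$ along the curve (\ref{eq:curve}). Now (\ref{eq:claim}) gives $\Xi\le\ell c\le\Theta$ for all $p\in[0,0.55]$.

It remains to check that $\ell q/\beta\le1/2$. By (\ref{eq:curve}) and (\ref{eq:stat}),
\[
(1+t)(\beta-2\ell q)=\beta_0(1-2\sigma)+(2\ell p_0+\beta_0-j)\,t+2\ell t^2 .
\]
The constant term exceeds $0.016$, the coefficient of $t$ lies in $(0,0.18)$, and $2\ell>1.7$. The discriminant is negative, so the quadratic is positive.

Hence the curve provides a certificate at level $c$ for each $p\le0.55$, and Step 1 provides one for each $p\ge0.55$. All of them satisfy the bounds in the lemma, which completes the proof.

\end{document}
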